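# On the exponent of the k most vital edges problem for minimum spanning trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $k$ most vital edges of a weighted graph are $k$ edges whose removal makes a minimum spanning tree as heavy as possible. For fixed $k$, the best published exact algorithms take about $n^k$ time. We prove two lower bounds on this exponent, both for complete graphs with weights 0, 1 and 2. First, an algorithm running in time $2^{k^{O(1)}}n^{O(k^{1-\varepsilon})}$ for some $\varepsilon>0$ would solve 3-SAT with $\nu$ clauses in time $2^{O(\nu^{1-\delta})}$ for some $\delta>0$. Second, without any complexity assumption, ideal mixed integer formulations need size $n^{k^{1-o(1)}}$ in the worst case for large fixed $k$, even if they use semidefinite constraints. Both bounds come from a reduction that simulates $k^{1-o(1)}$ arbitrary ternary constraints with $k$ deletions. For polynomially bounded weights we also give a converse reduction. The two reductions identify the growth of the optimal exponent, up to factors $k^{o(1)}$, with that of constraint satisfaction.

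**Key words:** most vital edges, minimum spanning tree, lower bounds, constraint satisfaction, extended formulations.

## 1 Introduction

One way to measure the vulnerability of a network is to ask how expensive it becomes to connect its nodes after the worst possible loss of $k$ links. For a weighted graph with $n$ vertices, this means choosing $k$ edges whose removal maximizes the weight of a minimum spanning tree (MST). The problem is known as $k$ Most Vital Edges MST. This paper studies how far the exponent of $n$ in its exact solution can be reduced.

Frederickson and Solis-Oba [6] proved the problem NP-hard. Liang [14] solved it in time $n^k$, up to an inverse Ackermann factor, for fixed $k$. Bazgan, Toubaline and Vanderpooten [1] obtained the bound $O(km\alpha(m,n)+n^k\log\alpha(2(n-1),n))$ for general $k$ on graphs with $m$ edges. They also gave a branch and bound algorithm and a mixed integer program. Weninger and Fukasawa [20] improved the practical running times considerably, with the same exponent in the worst-case guarantee. For approximation, Luo *et al.* [15] obtained the ratio $2+\varepsilon$. Guo and Shrestha [9] showed that the problem is fixed-parameter tractable in $k$ for weights 0 and 1, and left general weights open. We know of no published lower bound on the exponent as a function of $k$.

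We show that one more weight changes the situation. On complete graphs with weights 0, 1 and 2, an algorithm with running time $2^{k^{O(1)}}n^{O(k^{1-\varepsilon})}$ would solve 3-SAT with $\nu$ clauses in time $2^{O(\nu^{1-\delta})}$ (Theorem 2). On the same class, any ideal strengthening of the mixed integer program of [1] has worst-case size $n^{k^{1-o(1)}}$ for large fixed $k$, whereas size $O(n^k)$ suffices (Theorem 4). This second bound is unconditional. Finally, for polynomially bounded weights, we give reductions in both directions between our problem and constraint satisfaction with about $k$ constraints (Theorems 3 and 5). The two optimal exponents therefore have the same polynomial order of growth.

Running time bounds of this kind have usually been derived from the Exponential Time Hypothesis, as in the work of Marx [16] on constraint satisfaction. A subexponential algorithm for 3-SAT has recently been announced [21], so we do not use that hypothesis. Theorem 2 concerns a polynomial saving in the exponent of 3-SAT, which a bound of the form $2^{o(\nu)}$ does not by itself provide.

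The main difficulty is that all deletions draw on a single budget. A reduction normally forces one choice for each constraint, but here a solution may spend its whole budget on many alternatives for a few constraints. We make this unprofitable by encoding the choices with a tensor product code. The idea that different labels should have different projections goes back to Khot's smooth label cover [12], and codes are used for nearly lossless parameterized reductions by Guruswami *et al.* [10]. Our analysis of a single line of the code follows the use of Brascamp–Lieb inequalities for list recovery by Brakensiek *et al.* [3]. The converse reduction builds on the treewidth reduction of Marx, O'Sullivan and Razgon [17].

Section 2 fixes the notation and states two known lemmas. Section 3 gives the reduction and its consequences for running times. Section 4 treats formulations, Section 5 gives the converse reduction, and Section 6 concludes.

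## 2 Basic concepts and preliminary results

Let $G=(V,E)$ be a simple graph with $n$ vertices, $m$ edges and integer weights $0\le w(e)\le W$. We write $\mathrm{mst}(H)$ for the weight of an MST of $H$. An *optimal set* is a set $S$ of $k$ edges maximizing $\mathrm{mst}(G-S)$. As in [1], $G$ is assumed to be $(k+1)$-edge-connected. Logarithms are in base 2, and $[t]=\{1,\dots,t\}$.

Suppose that all weights lie in $\{0,1,2\}$. Let $c_i(S)$ be the number of components of the spanning subgraph of $G-S$ formed by the edges of weight at most $i$. Kruskal's algorithm gives

$$\mathrm{mst}(G-S)=c_0(S)+c_1(S)-2. \tag{1}$$

An instance of *CSP* has variables with a common domain of size $N\ge2$, and $K$ constraints. Each constraint is a triple of variables, not necessarily distinct, with a table of allowed triples of values. Every variable occurs in some constraint. The question is whether an assignment satisfies all the constraints.

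We compare the following two exponents.

- $\mu(k)$ is the infimum of the $a\ge1$ such that $k$ Most Vital Edges MST, for this fixed $k$, is solvable in time $O((n+W)^a)$.
- $\gamma(K)$ is the infimum of the $a\ge1$ such that CSP with at most $K$ constraints is solvable in time $O(N^a)$.

The loss in our reduction is measured by

$$\Lambda=\Lambda(k)=2^{\sqrt{\log k\,\log\log k}}=k^{o(1)}.$$

The first lemma is the classical routing theorem for grids. It follows by induction on $d$ from König's edge colouring theorem.

**Lemma 1** *(see Beneš [2]) Every permutation of $[\kappa]^d$ is a composition of $2d-1$ permutations, each of which changes only one coordinate.*

The second is the discrete entropic Brascamp–Lieb inequality. We denote Shannon entropy by $\mathsf H$.

**Lemma 2** *(Christ et al. [5], in the form of [3, Theorem 1.8]) Let $\pi_1,\dots,\pi_t$ be linear maps defined on a finite-dimensional vector space over $\mathbb F_2$, and let $a>0$. If $\sum_j\dim\pi_j(U)\ge a\dim U$ for every subspace $U$, then $\sum_j\mathsf H(\pi_j(X))\ge a\,\mathsf H(X)$ for every random element $X$ of the space.*

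## 3 A lower bound for finding the k most vital edges

We first express in our problem the search for $q$ sets with a small union, known as Minimum $q$-Union [4] (Section 3.1). We then construct a code (Section 3.2), use it to turn CSP into such a search (Section 3.3), and derive the bounds (Section 3.4).

### 3.1 From small unions to vital edges

Let $\mathcal F$ be a family of at least $q$ distinct sets, each of size $t\ge2$, and let $k\ge4t^2q$. We build a complete graph $G$ as follows.

- For each $F\in\mathcal F$ there are $2t$ *blocks*. A block is a clique on $k+2$ vertices with edges of weight 1. In each block, $t$ vertices, called *ports*, are labelled by the $t$ elements of $F$.
- The *core* is another clique with edges of weight 1. It has as many vertices as all the blocks together.
- For each element $u\in\bigcup\mathcal F$, a cycle with edges of weight 0 visits all the ports labelled $u$, alternating between ports and core vertices. These cycles are vertex-disjoint.
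- Each of $k-4t^2q$ further vertices is joined to the core by one edge of weight 0. These edges form the set $E_0$.
- All other edges have weight 2.

The graph has $O(k^2|\mathcal F|)$ vertices. Every cycle edge meets exactly one block, and every block meets $2t$ cycle edges. Let $E_F$ be the set of the $4t^2$ cycle edges meeting the blocks of $F$. Let $h^*$ be the smallest size of a union of $q$ distinct members of $\mathcal F$.

**Lemma 3** *The optimal value of this instance is*

$$\mathrm{mst}(G)+2|E_0|+4t^2q+2tq-h^*. \tag{2}$$

*Suppose also that every union of $q+1$ distinct members has size greater than $h^*$. Then the optimal sets are exactly the sets $E_0\cup\bigcup_{F\in\mathcal S}E_F$, where $\mathcal S$ consists of $q$ members whose union has size $h^*$.*

**Proof:** Let $|S|=k$. The core and the blocks remain connected in $G-S$. Call a block *detached* if all its cycle edges belong to $S$, and let $j$ be the number of detached blocks. Let $S_{\rm cyc}$ be the set of cycle edges in $S$, and let $h$ be the number of cycles that it meets. By (1),

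$$\mathrm{mst}(G-S)-\mathrm{mst}(G)=2|S\cap E_0|+|S_{\rm cyc}|-h+j.$$

Hence the sets described in the statement attain (2).

For an arbitrary $S$, put $x=|E_0\setminus S|$. Then $|S_{\rm cyc}|\le4t^2q+x$, and so $j\le2tq+x/(2t)$. Suppose that the detached blocks come from $q'$ distinct members of $\mathcal F$, whose union has size $h'$. Since $h\ge h'$, the increase in weight is at most

$$2|E_0|+4t^2q+(j-h'-x).$$

If $q'<q$, then $j\le2tq'$ and $h'\ge h^*-t(q-q')$, which gives $j-h'<2tq-h^*$. If $q'\ge q$, then $h'\ge h^*$, which gives $j-h'-x\le2tq-h^*$. This proves (2).

Equality requires $q'\ge q$, $h'=h^*$, $x=0$ and $j=2tq$. Under the additional hypothesis, $q'=q$. All the blocks of these $q$ members are then detached, and $S$ has the stated form. □

**Remark** Take for $\mathcal F$ the edge set of a graph, with $t=2$ and $q=\binom h2$. Then $h^*\le h$ exactly when the graph has a clique of size $h$. So our problem is W[1]-hard in $k$ for weights 0, 1 and 2, which answers the question of [9]. However, this spends $k=\Theta(h^2)$ deletions on $h$ choices, and cannot give an exponent beyond $\sqrt k$. Simply replacing the clique by a sparse pattern does not work, since a solution will prefer any denser subgraph to the intended one.

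### 3.2 A code whose words rarely share symbols

Let $C$ be a linear subspace of $(\mathbb F_2^b)^t$. The $j$-th *symbol* of a tuple $(x^1,\dots,x^L)\in C^L$ is $(x^1_j,\dots,x^L_j)$. The code below is a random subspace design [11], analysed as in [3].

**Lemma 4** *Let $1\le\kappa<t$, $q\ge2$, $k\ge4t^2q$ and $b=k^2$. In time $2^{k^{O(1)}}$ one can find a subspace $C\subseteq(\mathbb F_2^b)^t$ with the following properties.*

*(i) The projection of $C$ on the first $\kappa$ positions is a bijection onto $(\mathbb F_2^b)^\kappa$.*

*(ii) Take any $L\ge1$ and any $s$ distinct elements of $C^L$, with $1\le s\le q$. If they have $a_j$ different $j$-th symbols, then*

$$\sum_{j=1}^t(s-a_j)\le\kappa(s-1)\log q.$$

**Proof:** Choose independent uniformly random linear maps $\pi_1,\dots,\pi_t:\mathbb F_2^{\kappa b}\to\mathbb F_2^b$. We want

$$\sum_j\dim(U\cap\ker\pi_j)\le\kappa\dim U\quad\text{for every subspace $U$ with }\dim U\le q. \tag{3}$$

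There are at most $2^{\kappa br}$ subspaces $U$ of dimension $r\le q$. Each has at most $2^{tq^2}$ tuples of subspaces $(U_1,\dots,U_t)$. If $\sum_j\dim U_j\ge\kappa r+1$, the probability that $U_j\subseteq\ker\pi_j$ for all $j$ is at most $2^{-b(\kappa r+1)}$. So (3) fails with probability at most $q\,2^{tq^2-b}<1/4$.

The map $(\pi_1,\dots,\pi_\kappa)$ is a random square binary matrix, and is invertible with probability greater than $1/4$. Some choice therefore has both properties, and exhaustive search finds it in the stated time. Let $C$ be the image of $(\pi_1,\dots,\pi_t)$. Then (i) holds.

Let $X$ be a random element of $C$ taking at most $q$ values, and let $X_j$ be its $j$-th symbol. By (3), Lemma 2 applies to the span of these values with $a=t-\kappa$. Since $\mathsf H(X\mid X_j)=\mathsf H(X)-\mathsf H(X_j)$, we obtain

$$\sum_j\mathsf H(X\mid X_j)\le\kappa\,\mathsf H(X). \tag{4}$$

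This extends to a random element $X=(X^1,\dots,X^L)$ of $C^L$ taking at most $q$ values. Indeed, the chain rule and (4), applied to the conditional distributions, give

$$\sum_j\mathsf H(X\mid X_j)\le\sum_i\sum_j\mathsf H(X^i\mid X^i_j,X^1,\dots,X^{i-1})\le\kappa\sum_i\mathsf H(X^i\mid X^1,\dots,X^{i-1})=\kappa\,\mathsf H(X).$$

Now take $X$ uniform on the $s$ given elements, and group them by their $j$-th symbol. A group of size $g$ contributes $g\log g\ge2(g-1)$ to $s\,\mathsf H(X\mid X_j)$. Hence $2\sum_j(s-a_j)\le\kappa s\log s$. Finally, $s\log s\le2(s-1)\log q$ for all integers $1\le s\le q$. □

### 3.3 Description of the reduction

Given the budget $k$ and an integer $d\ge2$, put

$$t=\left\lfloor\left(\frac k{4d}\right)^{1/(d+1)}\right\rfloor,\qquad q=dt^{d-1},\qquad\kappa=\left\lfloor\frac t{d(d+1)\log k}\right\rfloor, \tag{5}$$

and assume that $\kappa\ge1$. Then $4t^2q\le k$, and Lemma 4 provides a code $C$. A *line* of the grid $[t]^d$ is a set of $t$ points obtained by fixing all coordinates but one. There are exactly $q$ lines.

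Consider a CSP instance with $K$ constraints, and let $A=\lceil K/\kappa^d\rceil$. After adding constraints that allow every triple, we may assume that there are $A\kappa^d$ of them.

*Registers and tests.* Place $A$ constraints at each point of the subgrid $[\kappa]^d$. Each constraint receives three *registers* of $\lceil\log N\rceil$ bits, one for each occurrence of a variable. It also receives a *test*, which requires these registers to hold an allowed triple.

Arrange the occurrences of each variable in a cycle. We must ensure that every register equals its successor. The pairs (point of a register, point of its successor) form a $3A$-regular bipartite multigraph. By König's theorem it splits into $3A$ permutations of $[\kappa]^d$. Lemma 1 then gives each pair a route of $2d-1$ steps along lines. Put a new register at each intermediate position of each route, and add an equality test for each step.

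Every point of $[\kappa]^d$ now has $3A(2d-1)$ registers, and the registers of each test lie on a common line. The register contents that pass all the tests correspond exactly to the satisfying assignments.

*Symbols.* Let $L$ be the least integer with $b^dL\ge6dA\lceil\log N\rceil$, and let $\Sigma$ be the set of binary arrays indexed by $[b]^d\times[L]$. Each point of $[t]^d$ will carry a symbol from $\Sigma$. At a point of $[\kappa]^d$, designated bits of this symbol are read as the registers.

Let $\ell$ be a line in direction $i$. A word $x:\ell\to\Sigma$ is an array with indices $(p_i,\beta_1,\dots,\beta_d,l)\in[t]\times[b]^d\times[L]$. Call it *coded* if, whenever all indices except $p_i$ and $\beta_i$ are fixed, the resulting element of $(\mathbb F_2^b)^t$ belongs to $C$. The coded words on $\ell$ form a copy of $C^{b^{d-1}L}$, and there are $|\Sigma|^\kappa$ of them.

Every map $[\kappa]^d\to\Sigma$ extends to a map $[t]^d\to\Sigma$ that is coded on every line. To see this, apply the inverse of the bijection in Lemma 4(i) along each of the $d$ axes. These linear maps act on different pairs of indices, so they commute, and any one of them may be regarded as the last.

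*The family.* A word on $\ell$ is *admissible* if it is coded and passes every test whose registers lie on $\ell$. For each line $\ell$ and each admissible word $x$ on it, $\mathcal F$ contains the $t$-element set

$$F(\ell,x)=\{(p,x(p)):p\in\ell\}.$$

Call a map $\psi:[t]^d\to\Sigma$ admissible if its restriction to every line is admissible. The registers of an admissible map spell a satisfying assignment. By the extension property, every satisfying assignment arises in this way.

The next lemma shows that choosing several words on one line never pays.

**Lemma 5** *The union of any $q$ distinct members of $\mathcal F$ has size at least $t^d$. Equality holds exactly when they are the restrictions of one admissible map to the $q$ lines. The union of any $q+1$ distinct members has size greater than $t^d$.*

**Proof:** Suppose that $s_\ell$ of the $q$ members belong to the line $\ell$. Let $\zeta$ be the number of lines with $s_\ell=0$. Since there are $q$ lines,

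$$\sum_{\ell:\,s_\ell\ge1}(s_\ell-1)=\zeta. \tag{6}$$

For a point $p$, let $s_i(p)$ be the value of $s_\ell$ for the line through $p$ in direction $i$. Put $M(p)=\max_is_i(p)$. We first show that

$$\sum_pM(p)\ge t^d+\frac{t\zeta}{d(d+1)}. \tag{7}$$

Let $\mathbb E$ denote the average over a uniform point. Put $\eta=\mathbb EM-1$ and $g_i=M-s_i\ge0$. We have $\sum_i\mathbb Es_i=tq/t^d=d$. Hence $\sum_i\mathbb Eg_i=d\eta$, and in particular $\eta\ge0$.

Let $p,p'$ be independent uniform points. Let $p^i$ take its first $i$ coordinates from $p'$ and the others from $p$. Each $p^i$ is uniform. Since $s_i(p^i)=s_i(p^{i-1})$, we have $M(p^i)\le M(p^{i-1})+g_i(p^i)$. If $s_j(p)=0$, then $M(p)=g_j(p)$. Therefore, for every $j$,

$$\mathbf 1[s_j(p)=0]\cdot M(p')\le g_j(p)+\sum_{i=1}^dg_i(p^i).$$

Taking expectations and using $\mathbb EM\ge1$ gives $\Pr[s_j(p)=0]\le\mathbb Eg_j+d\eta$. Summing over $j$ gives $\zeta/t^{d-1}\le d(d+1)\eta$, which is (7).

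Let $a_{p,\ell}$ be the number of different symbols that the chosen words on $\ell$ have at $p$. The number of elements of the union with first component $p$ is at least

$$\max_{\ell\ni p}a_{p,\ell}\ \ge\ M(p)-\sum_{\ell\ni p}(s_\ell-a_{p,\ell}).$$

Sum over $p$, and apply Lemma 4(ii) to each line with $s_\ell\ge1$. By (6) and (7), the union has size at least

$$t^d+\zeta\left(\frac t{d(d+1)}-\kappa\log q\right).$$

The factor in parentheses is positive by (5), because $q<k$. So the size exceeds $t^d$ unless $\zeta=0$. If $\zeta=0$, there is one word on each line, and the size equals $t^d$ exactly when these words agree at every point.

Finally, any $q+1$ members include two on the same line. Some $q$ of them contain these two, and so have $\zeta>0$. □

**Theorem 1** *Let $k$ and $d\ge2$ be such that $\kappa\ge1$ in (5). From a CSP instance with $K$ constraints and domain size $N$ one can construct an integer $\tau$ and a complete graph $G$ with weights in $\{0,1,2\}$ and*

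$$n\le2^{k^{O(d)}}N^{t\lceil K/\kappa^d\rceil}$$

*vertices, such that the instance is satisfiable if and only if $\mathrm{mst}(G-S)\ge\tau$ for some set $S$ of $k$ edges. The construction takes time polynomial in this bound and in the size of the instance.*

**Proof:** Construct $\mathcal F$ as above. If some line has no admissible word, the instance is unsatisfiable, and we output a trivial negative instance. Otherwise $|\mathcal F|\ge q$. Let $G$ be the graph of Section 3.1, and let $\tau$ be (2) with $h^*$ replaced by $t^d$. By Lemma 3, the value $\tau$ can be reached exactly when $h^*\le t^d$. By Lemma 5, this happens exactly when an admissible map exists, that is, when the instance is satisfiable.

For the size, we have $\log|\Sigma|\le k^{2d}+12dA\log N$, and (5) gives $12d\kappa\le t$. Thus $|\mathcal F|\le q|\Sigma|^\kappa\le q\,2^{k^{2d+1}}N^{tA}$. □

**Remark** For a satisfiable instance, Lemmas 3 and 5 also identify all the optimal sets. They are the sets

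$$S_\psi=E_0\cup\bigcup_\ell E_{F(\ell,\psi|_\ell)},\qquad\psi\text{ admissible}. \tag{8}$$

### 3.4 Consequences for the running time

We begin with algorithms that take $k$ as part of the input, as the algorithm of [1] does.

**Theorem 2** *Let $0<\varepsilon<1$. Suppose that $k$ Most Vital Edges MST can be solved in time $2^{k^{O(1)}}n^{O(k^{1-\varepsilon})}$ on complete graphs with weights in $\{0,1,2\}$. Then, for some $\delta>0$, 3-SAT with $\nu$ clauses can be solved in time $2^{O(\nu^{1-\delta})}$.*

**Proof:** Fix $d=\lceil4/\varepsilon\rceil$. Then $t=\Theta(k^{1/(d+1)})$ and $\kappa=\Theta(t/\log k)$. Since $2/(d+1)<\varepsilon/2$, we have $t/\kappa^d\le k^{-1+\varepsilon/2}$ for large $k$.

A formula with $\nu$ clauses is a CSP instance with $K=\nu$ and $N=2$. Theorem 1 turns it into a graph with $\log n\le k^{O(d)}+\nu k^{-1+\varepsilon/2}$. The logarithm of the time needed to construct and solve this instance is $O(k^c+\nu k^{-\varepsilon/2}+\log\nu)$ for some constant $c\ge1$. Choosing $k=\lceil\nu^{1/(2c)}\rceil$ gives the result with $\delta=\varepsilon/(4c)$. □

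For fixed $k$ we take $d=\lceil\sqrt{\log k/\log\log k}\,\rceil$. Then $t\le k^{1/d}\le\Lambda$ and $t=\Lambda^{1-o(1)}$. For large $k$ we have $\kappa\ge t/\log^2k$ and $t^{d+1}\ge k/(4d\,2^{d+1})$. Since $(\log k)^{2d}=\Lambda^{2+o(1)}$, it follows that $\kappa^d\ge k/\Lambda^{3+o(1)}\ge k/\Lambda^4$. Hence, for every large fixed $k$, the graph of Theorem 1 satisfies

$$n=O(N^\Lambda)\quad\text{whenever }K\le k/\Lambda^4. \tag{9}$$

**Theorem 3** *There is a constant $c$ such that, for all large $k$,*

$$\gamma\big(\lfloor k/\Lambda^4\rfloor\big)\le\Lambda\,(\mu(k)+c).$$

*This remains true if $\mu(k)$ is defined using only complete graphs with weights in $\{0,1,2\}$.*

**Proof:** By Theorem 1 and (9), a CSP instance with at most $k/\Lambda^4$ constraints is converted in time $O(N^{c\Lambda})$ into such a graph with $O(N^\Lambda)$ vertices. It remains to run an algorithm with exponent arbitrarily close to $\mu(k)$. □

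## 4 A lower bound on mixed integer programming formulations

The mixed integer program of [1] has a binary variable $z_e$ for the deletion of each candidate edge, together with continuous variables. It performed poorly in the experiments reported there, and one might try to improve it by adding valid inequalities and new variables.

Call a formulation *ideal* if every point of its continuous relaxation is a convex combination of its mixed integer solutions. The candidate edges in [1] are those of $k+1$ successive minimum spanning forests, so there are at most $(k+1)(n-1)$ of them. Using one variable for each $k$-subset of candidates gives an ideal formulation with $O(n^k)$ inequalities for fixed $k$.

Let $Q(G,k)$ be the convex hull of the incidence vectors of the optimal sets. In the relaxation of an ideal formulation, fix the objective at its optimal value. The resulting set projects onto $Q(G,k)$, so it is an extended formulation of this polytope. The restriction to candidate edges makes no difference for our graphs: the sets (8) contain only edges of weight 0, and all such edges lie in the first two forests.

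The *size* of a linear extended formulation is its number of inequalities. The size of a semidefinite one is the order of its matrix. Linear formulations are the diagonal case. We use three known results. For a function $f:\{0,1\}^v\to\mathbb R_{\ge0}$, let $D(f)$ be the least $D$ such that $f$ agrees on $\{0,1\}^v$ with a sum of squares of polynomials of degree at most $D/2$.

(a) *(Grigoriev [8], Schoenebeck [19])* There is $c_0>0$ with the following property. For every large $K$, there is an unsatisfiable system of at most $K$ parity equations, each on three Boolean variables, for which $f=(\text{number of violated equations})-1$ has $D(f)\ge c_0K$.

(b) *(Lee, Raghavendra and Steurer [13])* Fix $f:\{0,1\}^v\to\mathbb R_{\ge0}$. Consider the matrix with rows $1\le s_1<\dots<s_v\le N$, columns $\xi\in\{0,1\}^N$ and entries $f(\xi_{s_1},\dots,\xi_{s_v})$. Its positive semidefinite rank is $\Omega\big((N/\log N)^{(D(f)-2)/4}\big)$.

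(c) *(Gouveia, Parrilo and Thomas [7])* Suppose that a polytope has a semidefinite extended formulation of size $r$. Evaluate any affine functions that are nonnegative on it at any of its points. The resulting matrix has positive semidefinite rank at most $r+1$.

**Theorem 4** *For every sufficiently large $k$, there are arbitrarily large complete graphs $G$ with weights in $\{0,1,2\}$ for which every linear or semidefinite extended formulation of $Q(G,k)$ has size at least $n^{k/\Lambda^6}$. In particular, this bound holds for every ideal formulation.*

**Proof:** Let $K=\lfloor k/\Lambda^4\rfloor$. Take the system and the function $f$ from (a), with $v$ variables. Form a CSP instance on the same variables with domain $[N]$. For each equation it has one constraint, on the same three variables, that allows every triple. Every $s\in[N]^v$ is a satisfying assignment. Let $G$ be the graph of Theorem 1, with $d$ chosen as for (9).

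Choose one edge $e_F\in E_F$ for each $F\in\mathcal F$. For each equation $B$, choose a line $\ell_B$ through the point that holds its constraint. For $\xi\in\{0,1\}^N$, let $\mathcal F_{B,\xi}$ consist of the members $F(\ell_B,x)$ for which the three registers of $B$ in $x$ hold values $a_1,a_2,a_3$ such that $(\xi_{a_1},\xi_{a_2},\xi_{a_3})$ violates $B$. Define the affine function

$$g_\xi(z)=-1+\sum_B\ \sum_{F\in\mathcal F_{B,\xi}}z_{e_F}.$$

By (8), every vertex $z$ of $Q(G,k)$ is the incidence vector of some $S_\psi$. If $\psi$ spells the assignment $s$, then the inner sum is 1 when $(\xi_{s_1},\dots,\xi_{s_v})$ violates $B$, and 0 otherwise. Thus

$$g_\xi(z)=f(\xi_{s_1},\dots,\xi_{s_v})\ge0.$$

So each $g_\xi$ is nonnegative on $Q(G,k)$. Since every assignment $s$ occurs, the matrix in (b) is of the kind described in (c).

For large $N$, every extended formulation therefore has size at least $N^{c_0K/8}$. By (9), $n\le N^{2\Lambda}$ for large $N$. The size is then at least $n^{c_0K/(16\Lambda)}$, which is at least $n^{k/\Lambda^6}$ for large $k$. Finally, $n\ge|\mathcal F|\ge N$, so the graphs are arbitrarily large. □

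## 5 A converse reduction

We now show that $k$ deletions cannot express much more than $k$ constraints. We describe the value of a solution by $k$ replacement edges (Section 5.1), verify many cuts with few constraints (Section 5.2), and combine the two (Section 5.3).

### 5.1 Replacement edges

Fix a total order $\prec$ on $E$ that refines the order by weight. Let $T_0$ and $T(S)$ be the trees that Kruskal's algorithm finds in $G$ and in $G-S$. For an edge $y$, let $G_y$ be the spanning subgraph formed by the edges $e\prec y$. A set $X$ of edges *exposes* $y$ if the ends of $y$ are disconnected in $G_y-X$. Put

$$R(S)=(S\cup T(S))\setminus T_0.$$

When $S$ is a branch of the search tree of [1], these are the replacement edges met along the branch.

**Lemma 6** *Let $|S|=k$.*

*(i) We have $|R(S)|=k$ and $\mathrm{mst}(G-S)=w(T_0)+w(R(S))-w(S)$.*

*(ii) An edge $y\notin T_0$ belongs to $R(S)$ if and only if $y\in S$ or $S$ exposes $y$.*

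*(iii) The edges of $R(S)\setminus S$ can be listed as $y_1,y_2,\dots$ so that each $y_i$ is exposed by a subset of $S$ of size at most $2k/i$.*

**Proof:** An edge $y\notin S$ belongs to $T(S)$ exactly when $S$ exposes it. This gives (ii) and the inclusion $T_0\subseteq S\cup T(S)$. Since $S$ and $T(S)$ are disjoint, (i) follows.

For (iii), put a token on each of the $2k$ ends of the edges of $S$. When Kruskal's algorithm adds $y\in R(S)\setminus S$, it merges two components. Let $s(y)$ be the smaller of their numbers of tokens. The edges of $S$ leaving that component expose $y$, and there are at most $s(y)$ of them. Also $s(y)\ge1$, because $y\notin T_0$.

Fix $s\ge1$, and call a component *heavy* if it has at least $s$ tokens. The minimal heavy components that appear during the algorithm are disjoint, so there are at most $2k/s$ of them. Hence fewer than $2k/s$ steps merge two heavy components. Listing the edges by nonincreasing $s(y)$ gives $i\le2k/s(y_i)$. □

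### 5.2 Verifying many cuts along one path

A *layering* of a multigraph is a map $p$ from its vertices to the integers. Its fibres are the *layers*. Its *width* is the maximum, over $\theta$, of the number of edges $uv$ with $p(u)\le\theta<p(v)$.

The *product* of layerings $p_1,\dots,p_r$ orders the vertices lexicographically by $(p_1,\dots,p_r)$. If each factor has width at most $c$, the product has width at most $2rc$. Indeed, let an edge cross the threshold $(\theta_1,\dots,\theta_r)$, and let $i$ be the first index at which its ends differ. Then it crosses the threshold $\theta_i$ or $\theta_i-1$ of $p_i$.

In this subsection, *bounded* means bounded by a function of $k$. *Efficiently* means in time $f(k)$ times a polynomial of absolute degree. A *separator* is a set of edges whose removal disconnects two given vertices. The following lemma is an edge version of the treewidth reduction theorem [17], proved by the same recursion.

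**Lemma 7** *Given a multigraph $H$, distinct vertices $a,a'$ and an integer $k$, one can efficiently find a layering of bounded width with the following property. Every edge of every inclusion-minimal $a$–$a'$ separator of size at most $k$ joins two different layers.*

**Proof:** Let $\lambda$ be the minimum size of a separator. We use induction on $k$ and, for equal $k$, downward induction on $\lambda$. If $\lambda=0$ or $\lambda>k$, a constant layering suffices.

Otherwise, write $\partial U$ for the set of edges leaving $U$. The sets $U$ with $a\in U$, $a'\notin U$ and $|\partial U|=\lambda$ are closed under union and intersection. A maximal chain $U_1\subset\dots\subset U_h$ of them can be found in polynomial time [18]. Put $U_0=\emptyset$ and $U_{h+1}=V(H)$, and call the sets $U_j\setminus U_{j-1}$ *slices*. No edge inside a slice belongs to a minimum separator $\partial U$, since $U_{j-1}\cup(U\cap U_j)$ would then extend the chain.

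For a slice $Y$, let $Z$ consist of those vertices of $Y$ that are $a$, $a'$, or an end of an edge leaving $Y$. Then $|Z|\le2k+2$. For each partition of $Z$ into two nonempty parts, form a multigraph $H'$ from $H[Y]$ by identifying each part to a single terminal. Apply the induction to $H'$ with parameter $k-1$. If the minimum size of a separator in $H'$ exceeds $\lambda$, apply it with parameter $k$ as well.

Take the product of the resulting layerings of $Y$, and concatenate the slices in order. The concatenation adds at most $2\lambda$ to the width. The recursion has bounded depth, and each call passes each edge to a bounded number of calls. So the width is bounded and the construction is efficient.

Let $X$ be a minimal separator of size at most $k$. Then $X=\partial U$, where $U$ is the set reachable from $a$ in $H-X$. Suppose that $X_Y=X\cap E(H[Y])$ is nonempty for a slice $Y$. Each $e\in X_Y$ lies on an $a$–$a'$ path that meets $X$ only in $e$. The maximal subpath inside $Y$ containing $e$ joins $Z\cap U$ to $Z\setminus U$. Hence $X_Y$ is a minimal separator in the multigraph $H'$ defined by this partition of $Z$. If $|X_Y|\le k-1$, the first recursive call handles its edges.

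Otherwise $X_Y=X$. Let $U'\subseteq Y$, with $U'\cap Z=U\cap Z$, define a minimum separator of $H'$. The set $(U\setminus Y)\cup U'$ contains $a$ but not $a'$, and the edges leaving it are exactly those of this separator. They lie inside the slice $Y$, so there are more than $\lambda$ of them. The second recursive call was therefore made, and it handles $X$. □

The graphs $G_y$ are nested. This allows one sequence of colours to certify that many edges are exposed at once.

**Lemma 8** *Given at most $k$ edges $y_1,\dots,y_r$, one can efficiently find a total order $<$ on $E$ and a colouring $\chi$ of the pairs of $E\cup\{-\infty,+\infty\}$ with the following property. For $j\le k$, edges $x_1<\dots<x_j$ together expose all of $y_1,\dots,y_r$ if and only if the word*

$$\chi(-\infty,x_1)\,\chi(x_1,x_2)\cdots\chi(x_j,+\infty)$$

*is accepting. The finite set of colours and the set of accepting words can be computed from $k$ alone.*

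**Proof:** Number the given edges so that the graphs $G_i=G_{y_i}$ satisfy $G_1\supseteq\dots\supseteq G_r$. Apply Lemma 7 to $G_i$ and the ends of $y_i$. Split each layer into its connected components in $G_i$, which at most doubles the width. Call the result $p_i$.

Let $P_i$ be the product of $p_1,\dots,p_i$. It has bounded width in $G_i$, because $G_i$ is a subgraph of each of $G_1,\dots,G_i$. Number the vertices in an order consistent with $P_r$. The layers of every $P_i$ are then intervals.

Let $H_i$ consist of the edges of $G_i$ between different layers of $P_i$, together with a new auxiliary edge between any two consecutive vertices of the same layer. A bounded number of edges of $H_i$ cross each gap of the vertex order.

We claim that a set $X\subseteq E$ with $|X|\le k$ exposes $y_i$ if and only if it separates the ends of $y_i$ in $H_i$. A path in $G_i-X$ gives a walk in $H_i-X$, by replacing edges inside layers with auxiliary paths. Conversely, suppose that $X$ contains a minimal separator $X'$ of the ends of $y_i$ in $G_i$. By Lemma 7, every layer of $p_i$ is connected in $G_i-X'$. A path between the ends of $y_i$ in $H_i-X$ would thus give such a walk in $G_i-X'$, which is impossible.

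List the edges of $E$ and the auxiliary edges by nondecreasing smaller end. This defines $<$. For $e\in E$, let $B_i(e)$ be the tuple formed by the two ends of $y_i$, followed in increasing order by the other vertices that meet both an edge $\le e$ and an edge $\ge e$ of $H_i$. Let $B_i(\pm\infty)$ contain just the ends of $y_i$. These tuples have bounded length. Indeed, if $u$ is the smaller end of $e$, each further entry is $u$ or an end of an edge of $H_i$ crossing the gap after $u$.

For $e<e'$, the colour $\chi(e,e')$ records the following for every $i$:

- the lengths of $B_i(e)$ and $B_i(e')$;
- which pairs of positions in these two tuples hold vertices that are equal, or are joined by a path of edges of $H_i$ lying strictly between $e$ and $e'$.

The edges of $X=\{x_1,\dots,x_j\}$ divide the edges of $H_i-X$ into $j+1$ stretches. A vertex that meets two stretches appears in every tuple $B_i(x_l)$ between them. Hence the ends of $y_i$ are connected in $H_i-X$ exactly when they are related in the transitive closure of the recorded relations. This depends only on the word. A word is accepting if the two ends are unrelated for every $i$. □

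### 5.3 Description of the constraint satisfaction instances

Fix an integer $1\le r\le k$ and a target value $\tau$. We use variables $x_1,\dots,x_k$ for the edges of $S$, and $y_1,\dots,y_k$ for those of $R(S)$. The edges of $R(S)\setminus S$ come first, in the order of Lemma 6(iii).

Enumerate their number $h$ and the values of the first $\min(r,h)$ of them. Apply Lemma 8 to these fixed edges. Then create one CSP instance for each way of making the choices below.

1. Choose the order of $y_1,\dots,y_k$ under $\prec$, and impose it by $k-1$ strict comparisons. Require $y_i\notin T_0$ for all $i$, and impose the enumerated values.
2. For each $i>h$, choose an index $l$ and require $y_i=x_l$.
3. Choose an accepting word of length $k+1$. Require that $x_1<\dots<x_k$ and that these edges spell the chosen word. This takes $k+1$ constraints.
4. For each $i$ with $r<i\le h$, choose a list of at most $2k/i$ of the variables $x_l$, and an accepting word. Require the list to be increasing and to spell this word, for the order and colouring that Lemma 8 associates with the single edge $y_i$. This takes at most $2k/i+1$ constraints, each involving $y_i$ and at most two consecutive variables of the list.
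5. Require $w(T_0)+\sum_iw(y_i)-\sum_iw(x_i)\ge\tau$. This takes $O(k)$ constraints, using variables for partial sums in $[-kW,kW]$.

**Theorem 5** *There is a constant $c$ such that, for all integers $1\le r\le k$,*

$$\mu(k)\le2r+2\gamma\big(\lceil ck\log(2k/r)\rceil\big)+c.$$

**Proof:** Consider a solution of one of the instances. It gives a set $S$ of $k$ distinct edges, and $k$ distinct edges $y_i\notin T_0$. Each $y_i$ belongs to $S$ or, by Lemma 8, is exposed by $S$. By Lemma 6(i) and (ii), the $y_i$ are exactly the edges of $R(S)$, and $\mathrm{mst}(G-S)\ge\tau$. Conversely, Lemmas 6 and 8 show that every set $S$ of $k$ edges with $\mathrm{mst}(G-S)\ge\tau$ gives a solution of one of the instances.

For fixed $k$ there are $O(m^r)=O(n^{2r})$ instances. Each has domain size $O((n+W)^2)$ and is constructed in time polynomial in $n+W$, of absolute degree. Its number of constraints is at most

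$$O(k)+\sum_{r<i\le k}\frac{2k}i=O(k\log(2k/r)).$$

Binary search on $\tau$ gives the optimal value, and fixing the variables one at a time in the tables recovers an optimal set. These steps add only a constant to the exponent. □

**Corollary 1** *We have*

$$\limsup_{k\to\infty}\frac{\log\mu(k)}{\log k}=\limsup_{K\to\infty}\frac{\log\gamma(K)}{\log K},$$

*and the left side is unchanged if only complete graphs with weights in $\{0,1,2\}$ are allowed. Moreover, if $\gamma(K)=o(K)$, then $\mu(k)=o(k)$.*

**Proof:** Theorem 5 with $r=1$ shows that the left side is at most the right side. For the reverse inequality, given $K$, choose $k=K^{1+o(1)}$ with $k/\Lambda(k)^4\ge K$ and apply Theorem 3, which also holds for the restricted class. For the last claim, take $r=\lceil\varepsilon k\rceil$ in Theorem 5. This gives $\limsup\mu(k)/k\le2\varepsilon$ for every $0<\varepsilon<1$. □

## 6 Conclusions

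The exponent $k$ in the enumeration algorithm of [1] cannot be lowered to $k^{1-\varepsilon}$, even at the price of a factor $2^{k^{O(1)}}$, unless 3-SAT with $\nu$ clauses can be solved in time $2^{O(\nu^{1-\delta})}$ for some $\delta>0$. For ideal formulations the corresponding statement is unconditional. Both results use only the weights 0, 1 and 2, whereas the problem with weights 0 and 1 is fixed-parameter tractable [9].

These bounds are asymptotic in $k$ and leave a factor $k^{o(1)}$ in the exponent. They do not exclude an exponent $o(k)$, and they say nothing about the small values of $k$ or the random instances tested in [1]. The loss comes from the low rate and the long lines of the tensor product code, and it would be interesting to reduce it to a power of $\log k$. Our converse reduction depends polynomially on the largest weight, and we do not know whether it extends to weights of arbitrary size.

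## References

[1] C. Bazgan, S. Toubaline, and D. Vanderpooten. Efficient determination of the k most vital edges for the minimum spanning tree problem. *Computers & Operations Research*, 39(11):2888–2898, 2012.

[2] V. E. Beneš. *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press, 1965.

[3] J. Brakensiek, Y. Chen, M. Dhar, and Z. Zhang. Combinatorial bounds for list recovery via discrete Brascamp–Lieb inequalities. In *Proceedings of STOC*, 2026. arXiv:2510.13775.

[4] E. Chlamtáč, M. Dinitz, and Y. Makarychev. Minimizing the union: tight approximations for small set bipartite vertex expansion. In *Proceedings of SODA*, 2017. arXiv:1611.07866.

[5] M. Christ, J. Demmel, N. Knight, T. Scanlon, and K. Yelick. Communication lower bounds and optimal algorithms for programs that reference arrays, Part 1. arXiv:1308.0068, 2013.

[6] G. N. Frederickson and R. Solis-Oba. Increasing the weight of minimum spanning trees. *Journal of Algorithms*, 33(2):244–266, 1999.

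[7] J. Gouveia, P. A. Parrilo, and R. R. Thomas. Lifts of convex sets and cone factorizations. *Mathematics of Operations Research*, 38(2):248–264, 2013.

[8] D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science*, 259:613–622, 2001.

[9] J. Guo and Y. R. Shrestha. Parameterized complexity of edge interdiction problems. arXiv:1401.2532, 2014.

[10] V. Guruswami, B. Lin, X. Ren, Y. Sun, and K. Wu. Almost optimal time lower bound for approximating parameterized CSP assuming ETH. In *Proceedings of STOC*, 2025.

[11] V. Guruswami and C. Xing. List decoding Reed–Solomon, algebraic-geometric, and Gabidulin subcodes up to the Singleton bound. In *Proceedings of STOC*, 2013.

[12] S. Khot. Hardness results for coloring 3-colorable 3-uniform hypergraphs. In *Proceedings of FOCS*, 2002.

[13] J. R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In *Proceedings of STOC*, 2015. arXiv:1411.6317.

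[14] W. Liang. Finding the k most vital edges with respect to minimum spanning trees for fixed k. *Discrete Applied Mathematics*, 113(2-3):319–327, 2001.

[15] J. Luo, C. Wang, C. Wang, and W. Yu. Two (2+ε)-approximation algorithms for minimum spanning tree interdiction. arXiv:2611.24526, 2026.

[16] D. Marx. Can you beat treewidth? *Theory of Computing*, 6:85–112, 2010.

[17] D. Marx, B. O'Sullivan, and I. Razgon. Finding small separators in linear time via treewidth reduction. *ACM Transactions on Algorithms*, 9(4), article 30, 2013.

[18] J.-C. Picard and M. Queyranne. On the structure of all minimum cuts in a network and applications. *Mathematical Programming Study*, 13:8–16, 1980.

[19] G. Schoenebeck. Linear level Lasserre lower bounds for certain k-CSPs. In *Proceedings of FOCS*, 2008.

[20] N. Weninger and R. Fukasawa. Interdiction of minimum spanning trees and other matroid bases. arXiv:2407.14906, 2024.

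[21] A $2^{o(n)}$ time algorithm for 3-SAT. Manuscript, October 2026. https://github.com/anthropics/formal-math/blob/main/eth/paper.pdf. As cited by M. Lanzinger in arXiv:2609.21840.
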